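\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\U}{\mathcal U}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A staircase of outliers for sums of Ewens permutations]{A staircase of outliers for sums of\\ Ewens random permutations}
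\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A_n$ be the sum of a fixed number $d\geqslant2$ of independent random permutation matrices with conjugation invariant laws. When the permutations have $o(n/\log^2n)$ cycles, we prove an asymptotic factorization of $\det(1-zA_n)/(1-dz)$ in the disk $|z|<d^{-1/2}$. One factor is the characteristic polynomial of the digraph formed by the short cycles, and the factorization holds away from its zeros. The other converges to a Poisson holomorphic chaos which does not depend on the laws. When there are at most $n^{1-\eta}$ cycles, we locate the outliers of $A_n$ with their multiplicities and determine the modulus $|\lambda_2|$ of its second eigenvalue up to $o(1)$. For Ewens permutations we obtain the asymptotic law of $|\lambda_2|$ for every sequence of parameters $\theta_n$. If $\theta_n=n^\alpha$ with $0\leqslant\alpha<1$, then $|\lambda_2|$ converges in probability to $\max(\sqrt d,\min(d,\lfloor1/(1-\alpha)\rfloor))$, except at the jumps of this function, where the limit is random.
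\end{abstract}

\maketitle

\section{Introduction}

The large eigenvalues of a matrix $A$ are the inverses of the small zeros of $\det(1-zA)$. Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG} used this to exclude outliers for matrices with i.i.d.\ entries, by showing that the determinant converges to a random analytic function without zeros. Coste \cite{Cos23} treated sparse Bernoulli matrices, for which the limit is the exponential of a Poisson series. Coste, Lambert and Zhu \cite{CLZ} found the same limit for the sum of $d$ independent uniform permutation matrices. This gave a new proof of the bound $|\lambda_2|\leqslant\sqrt d+o(1)$ for random regular digraphs \cite{Cos21}. Lower bounds on $|\lambda_2|$ are more recent. For random regular digraphs the matching bound follows from the oriented Kesten--McKay law of He and Huang \cite{HH}. See also \cite{BZ} for the directed configuration model and \cite{CZ} for Erd\H os--R\'enyi digraphs.

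The case of Ewens permutations was raised in \cite{CLZ}. Fran\c cois \cite{Fra} settled it for one permutation, and did so for all generalized Ewens measures of logarithmic class. He left sums open, pointing out that neither the exchangeability used in \cite{CLZ} nor his own generating functions give tightness when $d\geqslant2$. Behind this lies a question about the spectrum: how strongly can the permutations favour short cycles before the bound $\sqrt d$ fails, and which eigenvalues appear when it does? To see a failure one has to let the Ewens parameter grow with $n$, and then the characteristic polynomial no longer converges.

We answer this question for fixed $d$. For conjugation invariant laws with $o(n/\log^2n)$ cycles, the divergence is carried by one explicit factor, the characteristic polynomial of the digraph made of the short cycles. The quotient has a universal limit. With at most $n^{1-\eta}$ cycles, the outliers are those of this digraph, with the same multiplicities, and $|\lambda_2|\geqslant\sqrt d-o(1)$. For Ewens permutations with parameter $\theta_n$, it follows that $|\lambda_2|\to\sqrt d$ in probability if and only if
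\begin{equation}\label{eq:threshold}
\theta_n=o\big(n^{1-1/(\lfloor\sqrt d\rfloor+1)}\big).
\end{equation}
Past this threshold, $|\lambda_2|$ climbs to $d$ through the integers. The convergence asked for in \cite{Fra} comes out as the case in which the short cycles do not meet.

That small dense subgraphs create outliers goes back to Friedman \cite{Fri}. For undirected graphs built from uniform permutations such subgraphs are rare, and they produce a staircase in the tail probabilities of the second eigenvalue \cite[Theorem 3.6]{CGTV}. The staircase found here describes typical behaviour. For two permutations of given cycle types, Eberhard and Garzoni \cite{EG} computed the probability of transitivity when the numbers of fixed points are of order $\sqrt n$. This is also the scale of our transition for $d=2$.

\begin{definition}[The model]
Fix $d\geqslant2$. For each $n$, let $\sigma_1,\dots,\sigma_d$ be independent random permutations of $[n]=\{1,\dots,n\}$. Their laws are invariant under conjugation and may differ from one another. We set
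\[
A_n=\sum_{c=1}^dP_c,\qquad P_c(u,v)=\one_{\sigma_c(u)=v},\qquad p_n(z)=\det(1-zA_n).
\]
The eigenvalues of $A_n$ are $\lambda_1=d$ and the \textbf{nontrivial eigenvalues} $\lambda_2,\dots,\lambda_n$, listed with algebraic multiplicity by decreasing modulus.
\end{definition}

We regard $A_n$ as the adjacency matrix of the digraph with an arc of \emph{colour} $c$ from $u$ to $\sigma_c(u)$. The number of cycles of length $\ell$ of $\sigma$ is $C_\ell(\sigma)$. The Ewens measure with parameter $\theta>0$ gives $\sigma$ a mass proportional to $\prod_\ell\theta^{C_\ell(\sigma)}$. We write $\rho$ for the spectral radius, $(x)_k=x(x-1)\cdots(x-k+1)$, and \emph{whp} for ``with probability tending to one''. Finally,
\[
\D_d=\{z\in\C:|z|<d^{-1/2}\},\qquad\U=\{\lambda\in\C:|\lambda|>\sqrt d\},
\]
and $\mathcal H(\D_d)$ is the space of holomorphic functions on $\D_d$ with local uniform convergence.

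\section{Main results}

\subsection{Factorization of the characteristic polynomial}

Let $L=L_n$ be integers such that $L/\log n\to\infty$ and $L\leqslant\log^2n$.

\begin{definition}[Skeleton]
A cycle of one of the $\sigma_c$ is \textbf{short} if its length is at most $L$. The \textbf{skeleton} is the coloured digraph formed by the short cycles. We denote by $S_n$ its $n\times n$ adjacency matrix and by $e_n$ its number of arcs, and we set
\[
s_n(z)=\det(1-zS_n),\qquad\beta_n=Le_n/n.
\]
The skeleton and the cycle types of the $\sigma_c$ generate a $\sigma$-field $\mathcal F_n$.
\end{definition}

We use two hypotheses, the second being the stronger one.
\begin{itemize}
\item[(H1)] $\beta_n\to0$ in probability.
\item[(H2)] For some $\eta>0$, whp $\beta_n\leqslant n^{-\eta}$.
\end{itemize}
If the permutations have $K$ cycles in total, then $\beta_n\leqslant L^2K/n$. So (H1) holds for a suitable $L$ when $K=o(n/\log^2n)$ in probability, and (H2) holds when whp $K\leqslant n^{1-\eta'}$ for some $\eta'>0$.

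Let $(Y_\ell)_{\ell\geqslant1}$ be independent Poisson variables with means $(d^\ell-d)/\ell$, and define
\begin{equation}\label{eq:F}
F(z)=\exp\Big(-\sum_{k\geqslant1}\frac{z^k}k(X_k-d^k)\Big),\qquad X_k=\sum_{\ell\mid k}\ell Y_\ell.
\end{equation}
Since $\E|X_k-d^k|=O(\sqrt k\,d^{k/2})$, almost surely $F$ is holomorphic and has no zero in $\D_d$.

\begin{theorem}[Factorization]\label{th:fact}
Assume {\rm(H1)}. There are random polynomials $f_n$ with the following properties.
\begin{enumerate}
\item[(a)] For every bounded continuous $\Phi$ on $\mathcal H(\D_d)$, $\E[\Phi(f_n)\mid\mathcal F_n]\to\E\Phi(F)$ in probability.
\item[(b)] For $r<d^{-1/2}$ and $\eps>0$, let $\Omega_n(r,\eps)$ be the set of $z$ with $|z|\leqslant r$ at distance at least $\eps$ from the zeros of $s_n$. Then, in probability,
\begin{equation}\label{eq:fact}
\sup_{z\in\Omega_n(r,\eps)}\Big|\frac{p_n(z)}{(1-dz)\,s_n(z)}-f_n(z)\Big|\longrightarrow0.
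\end{equation}
Under {\rm(H2)}, this supremum is whp at most $n^{-\eta/3}$.
\end{enumerate}
In particular, for each $\eps>0$, whp every nontrivial eigenvalue of $A_n$ of modulus at least $\sqrt d+\eps$ is within $\eps$ of an eigenvalue of $S_n$.
\end{theorem}

\begin{corollary}[Few short cycles]\label{cor:few}
If $e_n/\sqrt n\to0$ in probability, then
\[
\frac{p_n(z)}{\prod_{c=1}^d\det(1-zP_c)}\longrightarrow(1-dz)F(z)\quad\text{in law in }\mathcal H(\D_d).
\]
Suppose that the $\sigma_c$ follow the generalized Ewens measure with fixed cycle weights $\vartheta_\ell>0$, and that $\sum_\ell\vartheta_\ell z^\ell/\ell$ is in the logarithmic class of \cite[Definition 2.1]{Fra} with radius $r_0$ and exponent $\gamma>0$. Then $p_n$ converges in law in $\mathcal H(\D_d)$ to $1-dz$ times the function \eqref{eq:F}, with the mean of $Y_\ell$ replaced by $(d^\ell-d+d\vartheta_\ell r_0^\ell)/\ell$.
\end{corollary}

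\subsection{Outliers}

\begin{definition}[Cactus]
Consider a finite union of monochromatic directed cycles, loops included, with colours in $[d]$ and such that cycles of the same colour are disjoint. Its \emph{incidence graph} joins each cycle to each of its vertices. The union is a \textbf{cactus} if this graph is a tree. For a cactus $T$, we denote by $j(T)$ its number of cycles, by $|T|$ its number of vertices and by $\Aut T$ its group of colour preserving automorphisms. Its eigenvalues are those of its adjacency matrix.

Let $\Sigma_j$ be the set of eigenvalues in $\U$ of cacti with at most $j$ cycles, and let $\Sigma=\bigcup_j\Sigma_j$. A \textbf{window} is a bounded open disk or annulus whose closure lies in $\U$ and whose boundary avoids the countable set $\Sigma$.
\end{definition}

\begin{theorem}[Outliers and second eigenvalue]\label{th:out}
Assume {\rm(H2)}.
\begin{enumerate}
\item[(a)] For every window $O$, whp the number of nontrivial eigenvalues of $A_n$ in $O$ equals the number of eigenvalues of $S_n$ in $O$.
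\item[(b)] $|\lambda_2|-\max\big(\sqrt d,\rho(S_n)\big)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}[Prescribed cycle types]\label{cor:class}
Let each $\sigma_c$ be uniform in a conjugacy class with at most $n^{1-\eta}$ cycles, where $\eta>0$. For a cactus $T$ whose cycles have lengths $\ell_1,\dots,\ell_j$ and colours $c_1,\dots,c_j$, set
\[
w_n(T)=n\prod_{i=1}^j\frac{C_{\ell_i}(\sigma_{c_i})}n.
\]
Then $|\lambda_2|\to\sqrt d$ in probability if and only if $w_n(T)\to0$ for every cactus with $\rho(T)>\sqrt d$.
\end{corollary}

\subsection{The Ewens staircase}

In this subsection the $\sigma_c$ have the Ewens law with parameter $\theta=\theta_n>0$, and
\[
\mu_j=\theta^j/n^{j-1}.
\]
Sums over cacti run over isomorphism classes.

\begin{theorem}[Number of outliers]\label{th:count}
Assume that $\theta\leqslant n^{1-\eta}$ for some $\eta>0$. Let $O$ be a window and $\mathcal N_n$ the number of nontrivial eigenvalues of $A_n$ in $O$. If $O\cap\Sigma=\emptyset$, then whp $\mathcal N_n=0$. Otherwise, let $j$ be the least index with $O\cap\Sigma_j\ne\emptyset$. The number $\nu_T$ of eigenvalues of $T$ in $O$ is nonzero for only finitely many cacti with $j$ cycles, and the following holds.
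\begin{enumerate}
\item[(a)] If $\mu_j\to\tau\in[0,\infty)$, then $\mathcal N_n\to\sum_{j(T)=j}\nu_TZ_T$ in law, where the $Z_T$ are independent Poisson variables with means $\tau/|\Aut T|$.
\item[(b)] If $\mu_j\to\infty$, then $\mathcal N_n/\mu_j\to\sum_{j(T)=j}\nu_T/|\Aut T|$ in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}[Staircase]\label{th:stair}
Let $(\theta_n)$ be any positive sequence. For each $x<\sqrt d$, whp $|\lambda_2|>x$. If $x\in(\sqrt d,d)$ is not the modulus of a point of $\Sigma$, and $j=\lfloor x\rfloor+1$, then
\begin{equation}\label{eq:law}
\prob\big[|\lambda_2|\leqslant x\big]=e^{-\kappa(x)\mu_j}+o(1),\qquad
\kappa(x)=\sum_{j(T)=j,\ \rho(T)>x}\frac1{|\Aut T|}\in(0,\infty).
\end{equation}
Hence $|\lambda_2|\to\sqrt d$ in probability if and only if \eqref{eq:threshold} holds. If $\theta=n^\alpha$ with $0\leqslant\alpha<1$, and $1/(1-\alpha)$ is not an integer of $(\sqrt d,d]$, then in probability
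\[
|\lambda_2|\longrightarrow\max\Big(\sqrt d,\ \min\Big(d,\Big\lfloor\frac1{1-\alpha}\Big\rfloor\Big)\Big).
\]
\end{theorem}

\begin{remark}[Two permutations]
Let $d=2$ and $\theta^2/n\to\tau\in(0,\infty)$. A cactus with two cycles of lengths $a,b$ has no nontrivial automorphism, and its nonzero eigenvalues solve $\lambda^{-a}+\lambda^{-b}=1$. Its spectral radius exceeds $\sqrt2$ only for $(a,b)=(1,1),(1,2),(2,1),(1,3),(3,1)$. With $\psi\approx1.4656$ the real root of $\psi^3=\psi^2+1$, the limit law of $|\lambda_2|$ is therefore
\[
e^{-5\tau}\delta_{\sqrt2}+(e^{-3\tau}-e^{-5\tau})\,\delta_\psi+(e^{-\tau}-e^{-3\tau})\,\delta_{(1+\sqrt5)/2}+(1-e^{-\tau})\,\delta_2.
\]
\end{remark}

\begin{remark}[Scope]
Under (H1) alone, we show that outliers must be close to the spectrum of $S_n$, but we claim neither the converse nor a lower bound on $|\lambda_2|$. We do not treat general laws under the sole assumption of $o(n)$ cycles, and we do not study the distribution of eigenvalues inside the disk of radius $\sqrt d$.
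\end{remark}

\subsection{Method of proof}

As in \cite{BCG,CLZ,Fra}, we combine a second moment bound with the convergence of traces. We first condition on the skeleton. The quotient in \eqref{eq:fact} is then close to a determinant $\det(1-XB_n)$, where $B_n$ is the centered contribution of the long cycles and $X$ is built from the resolvent of the skeleton. Theorem \ref{th:second} bounds such determinants in terms of the Hilbert--Schmidt norm of $X$ alone. The skeleton is small in that norm, even when it creates many outliers.

For uniform permutations, the bound follows from the irreducibility of the exterior powers of the standard representation. This fact was used for expected characteristic polynomials in \cite{HPS}, and the role of the Hilbert--Schmidt norm for a uniform permutation times a fixed matrix appears in \cite{BQZ}. The main new step is Lemma \ref{lem:comp}, which transfers second moment bounds from the uniform law to any conjugacy class without short cycles. Its proof interpolates in the cycle counts, somewhat as \cite{CGTV} interpolates in $1/n$. The lower bound $\sqrt d$ comes from a central limit theorem for one trace of logarithmic order, for which we borrow the tangles of \cite{Fri} and the centering of \cite{Bor}.

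\section{Proof of Theorems \ref{th:fact} and \ref{th:out}}

We state four auxiliary results, proved in Sections \ref{sec:second}--\ref{sec:skel}, and deduce the two theorems from them.

\begin{definition}[Long cycle model]
A \textbf{long cycle model} consists of nonempty sets $V_1,\dots,V_d\subset[n]$, of sizes $n_1,\dots,n_d$, and of independent permutations $\pi_c$ of $V_c$, each uniform in a conjugacy class whose cycles are all longer than $L$. Let $Q_c$ be the matrix of $\pi_c$, extended by zero to an $n\times n$ matrix. Set $u_c=\one_{V_c}/\sqrt{n_c}$, $u_0=\one_{[n]}/\sqrt n$, $N=\min_cn_c-1$ and
\[
B_n=\sum_{c=1}^d(Q_c-u_cu_c^\top),\qquad f_n(z)=\det(1-zB_n),\qquad\|X\|_*=\sqrt{d/N}\,\|X\|_{\HS}.
\]
\end{definition}

Let $V_c$ be the union of the cycles of $\sigma_c$ which are not short. Conditionally on $\mathcal F_n$, when $e_n<n$, the restrictions of the $\sigma_c$ to the $V_c$ form a long cycle model with $n-n_c\leqslant e_n$. This defines the polynomial $f_n$ of Theorem \ref{th:fact}. When $e_n\geqslant n$ we set $f_n=1$.

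\begin{theorem}[Second moment]\label{th:second}
For $b<1$ there are $C$ and $n_0$ such that, in every long cycle model with $n\geqslant n_0$ and for all complex matrices $X,X'$ with $\|X\|_*,\|X'\|_*\leqslant b$,
\[
\E|\det(1-XB_n)|^2\leqslant C,\qquad\E|\det(1-XB_n)-\det(1-X'B_n)|^2\leqslant C\|X-X'\|_*^2.
\]
\end{theorem}

\begin{theorem}[Convergence of traces]\label{th:traces}
Consider a sequence of long cycle models.
\begin{enumerate}
\item[(a)] If $N/n\to1$, then $(\Tr B_n^k)_{k\geqslant1}\to(X_k-d^k)_{k\geqslant1}$ in finite dimensional distributions.
\item[(b)] Let $\eta,M>0$. If $n-n_c\leqslant n^{1-\eta}$ for all $c$, and $k=k_n$ is a prime in $[M\log n,2M\log n]$, then $\Tr B_n^k/\sqrt{kd^k}$ converges in law to a standard Gaussian variable.
\end{enumerate}
\end{theorem}

For a cactus $T$ with adjacency matrix $S_T$, we write $s_T(z)=\det(1-zS_T)$.

\begin{proposition}[Spectra of cacti]\label{prop:cacti}
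Let $T$ be a cactus with $j$ cycles and let $\eps>0$.
\begin{enumerate}
\item[(a)] $T$ has at most $3j$ eigenvalues in $\U$. If $z\in\D_d$ is at distance at least $\eps$ from the zeros of $s_T$, the entries of $(1-zS_T)^{-1}$ are bounded by $C(\eps)^j$.
\item[(b)] There is $\ell_0=\ell_0(d,j,\eps)$ such that every eigenvalue of $T$ in $\U$ is within $\eps$ of an eigenvalue of a cactus $T'\subset T$ whose cycles have length at most $\ell_0$.
\item[(c)] $\Sigma_j$ is closed in $\U$. Only finitely many cacti with $j$ cycles have an eigenvalue in a given compact subset of $\U\setminus\Sigma_{j-1}$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Structure of the skeleton]\label{prop:skel}
Condition on cycle types for which $\beta_n\leqslant1/4$. With probability at least $1-8\beta_n^2$, all components of the skeleton are cacti. For $j\geqslant1$, the expected number of arcs in components containing at least $j$ short cycles is at most $e_n(8\beta_n)^{j-1}$.
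\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:fact}]
Take any sequence of long cycle models with $N/n\to1$. Theorem \ref{th:second} with $X=zI$ bounds $\E|f_n(z)|^2$ uniformly on compact subsets of $\D_d$, so $(f_n)$ is tight. By Theorem \ref{th:traces}(a) and Newton's identities, its coefficients converge jointly in law to those of $F$. These two facts imply $f_n\to F$ in law, see \cite[Proposition 2.5 and Lemma 2.6]{Shi} or \cite[Lemma 3.2]{BCG}. The sequence of models was arbitrary, so (a) follows from (H1).

For (b), we may decrease $\eps$ so that $r+\eps<d^{-1/2}$. Put
\[
\Omega'=\Omega_n(r+\eps/2,\eps/2),\qquad R_n(z)=\frac{p_n(z)}{(1-dz)s_n(z)}.
\]
We work on the event that all components $T$ of the skeleton are cacti, which holds whp. For $z\in\Omega'$, the matrix $G=(1-zS_n)^{-1}$ is block diagonal and is the identity outside the skeleton. By Proposition \ref{prop:cacti}(a), there is $\Lambda=\Lambda(\eps)\geqslant1$ such that $j(T)^2(1+|G_{uv}|)^2\leqslant\Lambda^{j(T)}$ for $u,v\in T$. Define
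\[
\delta=\frac Ln\sum_T|T|\,\Lambda^{j(T)}.
\]
By Proposition \ref{prop:skel}, the expectation of $\delta$ given the cycle types is at most $2\Lambda\beta_n$ when $16\Lambda\beta_n\leqslant1$. Thus $\delta\to0$ in probability, and under (H2) whp $\delta\leqslant n^{-3\eta/4}$. We may assume that $\delta$ is smaller than any given constant. Since $|T|\leqslant j(T)L$ and the entries of $u_0,\dots,u_d$ are at most $\sqrt{2/n}$,
\begin{equation}\label{eq:G}
\sum_{u,v}|(G-I)_{uv}|\leqslant n\delta,\qquad\|G-I\|_{\HS}^2\leqslant n\delta,\qquad\|Gu_a\|,\|G^\top u_a\|\leqslant1+\sqrt{2L\delta}.
\end{equation}

We now remove the trivial eigenvalue. Let $U$ be the matrix with columns $u_0,\dots,u_d$, let $D=\operatorname{diag}(-d,1,\dots,1)$ and $\widetilde S=S_n+UDU^\top$. Then $A_n-du_0u_0^\top=\widetilde S+B_n$, so that
\[
p_n(z)=(1-dz)\det(1-z\widetilde S-zB_n).
\]
If the skeleton is empty, then $\widetilde S=0$ and $R_n=f_n$. Otherwise $n\delta\geqslant1$. Let $J$ be the all-ones matrix of size $d+1$. The skeleton has at most $n\delta$ vertices, so \eqref{eq:G} gives $U^\top GU=J+O(\delta)$. Since $\Tr D=0$, we have $(DJ)^2=0$. Therefore $H=1-zDU^\top GU$ has determinant $1+O(\delta)$ and a bounded inverse. The formulas for a finite rank perturbation read
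\[
\det(1-z\widetilde S)=s_n(z)\det H,\qquad\widetilde G:=(1-z\widetilde S)^{-1}=G+zGUH^{-1}DU^\top G.
\]
By \eqref{eq:G}, $\|\widetilde G-I\|_{\HS}\leqslant\sqrt{n\delta}+O(1+L\delta)=O(\sqrt{n\delta})$. We have shown that, uniformly on $\Omega'$,
\[
R_n(z)=(1+O(\delta))\det(1-z\widetilde GB_n),\qquad\|z\widetilde G-zI\|_*=O(\sqrt\delta).
\]
The matrix $\widetilde G$ is $\mathcal F_n$-measurable, and $\|zI\|_*=|z|\sqrt{dn/N}$ stays below a constant smaller than $1$. Theorem \ref{th:second} gives
\[
\E\big[|R_n(z)-f_n(z)|^2\mid\mathcal F_n\big]=O(\delta),\qquad z\in\Omega'.
\]
The disks of radius $\eps/2$ centered in $\Omega_n(r,\eps)$ lie in $\Omega'$. By the mean value inequality, the square of the supremum in \eqref{eq:fact} is at most $4\pi^{-1}\eps^{-2}\int_{\Omega'}|R_n-f_n|^2$. Its conditional expectation is thus $O(\delta)$, and both claims of (b) follow from Markov's inequality.

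Finally, $\min_{|z|\leqslant r}|f_n(z)|$ converges in law to a positive variable. Hence whp
\begin{equation}\label{eq:rouche}
f_n\text{ has no zero in }|z|\leqslant r,\qquad|R_n-f_n|<|f_n|\ \text{ on }\Omega_n(r,\eps).
\end{equation}
So every zero of $p_n(z)/(1-dz)$ in $|z|\leqslant r$ is within $\eps$ of a zero of $s_n$. All these zeros have modulus at least $1/d$, so taking inverses multiplies distances by at most $d^2$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:out}]
Let $m=\lfloor1/\eta\rfloor$. Since $e_n\leqslant n\beta_n$, Proposition \ref{prop:skel} shows that
\begin{equation}\label{eq:bounded}
\text{whp all components of the skeleton are cacti with at most $m$ cycles.}
\end{equation}
The eigenvalues of $S_n$ in $\U$ then belong to $\Sigma_m$, which is closed in $\U$. Let $O'$ be the image of the window $O$ under $\lambda\mapsto1/\lambda$. There are deterministic $r<d^{-1/2}$ and $\eps>0$ such that whp $\partial O'\subset\Omega_n(r,\eps)$. By \eqref{eq:rouche} and Rouch\'e's theorem, $p_n(z)/(1-dz)$ and $s_n(z)$ have the same number of zeros in $O'$. This proves (a).

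Apply (a) to the annuli $x<|\lambda|<d+1$, for $x$ in a fine finite grid avoiding the moduli of the points of $\Sigma$. We obtain
\begin{equation}\label{eq:max}
\max(|\lambda_2|,\sqrt d)-\max(\rho(S_n),\sqrt d)\longrightarrow0\quad\text{in probability.}
\end{equation}
It remains to show that, for each $\eps>0$, the probability of $\mathcal E=\{|\lambda_2|\leqslant e^{-\eps}\sqrt d\}$ tends to $0$.

Let $M=2/\eps$ and choose a prime $k\in[M\log n,2M\log n]$. On $\mathcal E$,
\begin{equation}\label{eq:small}
|\Tr A_n^k-d^k|\leqslant ne^{-\eps k}d^{k/2}\leqslant d^{k/2}.
\end{equation}
Fix $r<r'<d^{-1/2}$ with $-2M\log(r\sqrt d)\leqslant\eta/6$. The following holds on $\mathcal E$, outside an event of vanishing probability. By \eqref{eq:max}, $s_n$ has no zero in $|z|\leqslant r'$. Theorem \ref{th:fact} then gives $|R_n/f_n-1|\leqslant n^{-\eta/4}$ on the whole disk $|z|\leqslant r$. Cauchy's estimate for the coefficient of $z^k$ in $\log(R_n/f_n)$ yields
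\[
|\Tr A_n^k-d^k-\Tr S_n^k-\Tr B_n^k|\leqslant2kr^{-k}n^{-\eta/4}\leqslant d^{k/2}.
\]
With \eqref{eq:small}, this forces $|\Tr B_n^k+\Tr S_n^k|\leqslant2d^{k/2}$. Given $\mathcal F_n$, the last inequality confines $\Tr B_n^k/\sqrt{kd^k}$ to a fixed interval of length $4/\sqrt k$. By Theorem \ref{th:traces}(b), which applies to any sequence of conditionings with $\beta_n\leqslant n^{-\eta}$, its probability tends to $0$.
\end{proof}

\section{Second moment: proof of Theorem \ref{th:second}}\label{sec:second}

A function on the symmetric group $\mathfrak S_m$ has \emph{degree at most $q$} if it is a polynomial of degree at most $q$ in the entries of the permutation matrix. The next lemma is a known form of the theory of character polynomials, see \cite{HR}. We include a short proof.

\begin{lemma}[Class averages]\label{lem:poly}
Let $g$ have degree at most $q$ on $\mathfrak S_m$. There is a polynomial $\hat g(x_1,\dots,x_q)$, of weighted degree at most $q$ when $x_\ell$ has weight $\ell$, such that the average of $g$ over the conjugacy class of any $\sigma$ equals $\hat g(C_1(\sigma),\dots,C_q(\sigma))$.
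\end{lemma}

\begin{proof}
We may assume that $g$ is a monomial. Its class average is proportional to the number of injective homomorphisms from a digraph with at most $q$ arcs to the digraph of $\sigma$. By M\"obius inversion over the partitions of the vertices, this is a linear combination of numbers of unrestricted homomorphisms from digraphs with at most $q$ arcs. These numbers are multiplicative over components.

For a connected digraph, let $a$ be the greatest common divisor of the signed lengths of its cycles. It lies between $0$ and the number of arcs. A homomorphism is determined by the image of one vertex, which can be any fixed point of $\sigma^a$. There are $m$ such points if $a=0$, and $\sum_{\ell\mid a}\ell C_\ell(\sigma)$ otherwise.
\end{proof}

\begin{lemma}[Comparison with the uniform law]\label{lem:comp}
Let $\pi$ be uniform in a conjugacy class of $\mathfrak S_m$ whose cycles are all longer than $L\geqslant1$, and let $\sigma$ be uniform in $\mathfrak S_m$. If $g\geqslant0$ has degree at most $q$, then
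\[
\E g(\pi)\leqslant(4q+2)\,m^{2q/L}\,\E g(\sigma).
\]
\end{lemma}

\begin{proof}
Write $x_\ell=C_\ell(\pi)$. The inverse of the probability that $\sigma$ is conjugate to $\pi$ is
\[
\prod_\ell\ell^{x_\ell}x_\ell!\leqslant\prod_\ell(\ell x_\ell)^{x_\ell}\leqslant m^{m/L}.
\]
This proves the lemma when $m\leqslant2q$. Assume now that $m>2q$.

Let $a_t$ be the probability that a uniform element of $\mathfrak S_t$ has no cycle of length at most $q$. The length of the cycle through a given point is uniform, so for $t>q$ we have $ta_t=1+\sum_{q<i<t-q}a_i$. By induction, $a_t\geqslant1/(2q+1)$ for all $t>q$. For a vector $\mathbf i=(i_1,\dots,i_q)$ of nonnegative integers, put $|\mathbf i|=\sum_\ell\ell i_\ell$ and $\zeta(\mathbf i)=\prod_\ell\ell^{i_\ell}i_\ell!$. If $|\mathbf i|\leqslant q$, then
\[
\prob\big[(C_1(\sigma),\dots,C_q(\sigma))=\mathbf i\big]=\frac{a_{m-|\mathbf i|}}{\zeta(\mathbf i)}\geqslant\frac1{(2q+1)\zeta(\mathbf i)}.
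\]
In particular $\hat g(\mathbf i)\geqslant0$ for these vectors, and
\begin{equation}\label{eq:nodes}
\sum_{|\mathbf i|\leqslant q}\frac{\hat g(\mathbf i)}{\zeta(\mathbf i)}\leqslant(2q+1)\,\E g(\sigma).
\end{equation}
These values determine $\hat g$. Indeed, with binomial coefficients multiplied over coordinates, Newton's interpolation formula gives
\[
\E g(\pi)=\hat g(\mathbf x)=\sum_{|\mathbf j|\leqslant q}\binom{\mathbf x}{\mathbf j}\sum_{\mathbf i\leqslant\mathbf j}(-1)^{\sum_\ell(j_\ell-i_\ell)}\binom{\mathbf j}{\mathbf i}\hat g(\mathbf i).
\]
We have $\binom{\mathbf j}{\mathbf i}\zeta(\mathbf i)\leqslant\zeta(\mathbf j)$ and $\binom{\mathbf x}{\mathbf j}\zeta(\mathbf j)\leqslant\prod_\ell(\ell x_\ell)^{j_\ell}$. Hence \eqref{eq:nodes} yields
\[
\E g(\pi)\leqslant(2q+1)\,\E g(\sigma)\sum_{|\mathbf j|\leqslant q}\prod_\ell(\ell x_\ell)^{j_\ell}.
\]
A nonzero term involves only lengths $\ell>L$, so it satisfies $t:=\sum_\ell j_\ell\leqslant q/L$. The terms with a given $t$ add up to at most $(\sum_\ell\ell x_\ell)^t\leqslant m^t$. The last sum is therefore at most $2m^{q/L}$.
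\end{proof}

Let $\Delta_k(Y)$ denote the coefficient of $z^k$ in $\det(1+zY)$.

\begin{lemma}[Uniform permutations]\label{lem:unif}
Define $B_n$ as in a long cycle model, but with each $\pi_c$ uniform among all permutations of $V_c$. Then for every matrix $X$ and every $k\geqslant0$,
\[
\E|\Delta_k(XB_n)|^2\leqslant(k+1)^d\|X\|_*^{2k}.
\]
\end{lemma}

\begin{proof}
Let $E_c$ be the space of vectors supported by $V_c$ with zero sum. Its dimension is $N_c=n_c-1$. Let $\iota:\bigoplus_cE_c\to\C^n$ be the sum of the inclusions, so that $\|\iota\|^2\leqslant d$. Then $B_n=\iota\Pi\iota^*$, where $\Pi$ acts on $E_c$ by $Q_c$. With $Y=\iota^*X\iota$,
\[
\Delta_k(XB_n)=\Delta_k(\Pi Y)=\Tr\big(\wedge^k\Pi\cdot\wedge^kY\big).
\]
The space $\wedge^k\bigoplus_cE_c$ is the orthogonal sum of the spaces $\bigotimes_c\wedge^{k_c}E_c$ with $k_1+\dots+k_d=k$. The exterior powers of the standard representation of a symmetric group are irreducible and pairwise inequivalent \cite[Proposition 3.12 and Exercise 4.6]{FH}. So these spaces are irreducible and pairwise inequivalent under the product of the $d$ symmetric groups.

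Choose an orthonormal basis of each $E_c$. Schur's orthogonality relations give
\[
\E|\Delta_k(XB_n)|^2=\sum_{k_1+\dots+k_d=k}\ \prod_c\binom{N_c}{k_c}^{-1}\sum_{I,I'}|\det Y_{I,I'}|^2,
\]
where $k_c\leqslant N_c$ and both $I$ and $I'$ contain $k_c$ basis vectors of each $E_c$. Let $y_i$ be the squared norm of row $i$ of $Y$. By the Cauchy--Binet formula and Hadamard's inequality, $\sum_{I'}|\det Y_{I,I'}|^2\leqslant\prod_{i\in I}y_i$. By Maclaurin's inequality, the sum over $I$ is then at most $\prod_c\binom{N_c}{k_c}\bar y_c^{\,k_c}$, where $\bar y_c$ is the mean of the $y_i$ over the basis of $E_c$. Finally $\bar y_c\leqslant\|X\iota\|_{\HS}^2/N_c\leqslant\|X\|_*^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:second}]
The function $|\Delta_k(XB_n)|^2$ is nonnegative and has degree at most $2k$ in each $\pi_c$. We apply Lemma \ref{lem:comp} to one permutation at a time, and then Lemma \ref{lem:unif}:
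\[
\E|\Delta_k(XB_n)|^2\leqslant(8k+2)^d(k+1)^d\big(n^{2d/L}\|X\|_*\big)^{2k}.
\]
Since $n^{2d/L}\to1$, summing the $L^2$ norms over $k$ proves the first bound.

For the second one, let $b'=(1+b)/2$ and $X_t=X+t(X'-X)$, with $X\ne X'$. We have $\|X_t\|_*\leqslant b'$ for complex $t$ within distance $(b'-b)/\|X-X'\|_*$ of $[0,1]$. By Cauchy's formula and the first bound for $b'$, the derivative of $t\mapsto\det(1-X_tB_n)$ has $L^2$ norm $O(\|X-X'\|_*)$ on $[0,1]$. Integrating over $[0,1]$ ends the proof.
\end{proof}

\section{Convergence of traces: proof of Theorem \ref{th:traces}}\label{sec:traces}

An \emph{arc} is a triple $a=(u,v,c)$ with $u,v\in V_c$. It is \emph{present} if $\pi_c(u)=v$, and $\xi_a$ is the indicator of this event. A set of arcs is \emph{consistent} if no two of its arcs of the same colour have the same tail or the same head.

By Lemma \ref{lem:poly}, a function of degree at most $L$ has the same mean under the law of $\pi_c$ as under the uniform law on cycles of length $n_c$. Hence, if $R$ is a set of at most $L$ arcs, of which $r_c$ have colour $c$,
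\begin{equation}\label{eq:marg}
\prob[R\text{ is present}]=\frac{\one\{R\text{ is consistent and has no monochromatic directed cycle}\}}{\prod_c(n_c-1)_{r_c}}.
\end{equation}

\subsection{Traces of fixed order}

Let $Q=\sum_cQ_c$. By \eqref{eq:marg}, the expected number of present sets of bounded size with more arcs than vertices is $O(1/n)$. So, for fixed $k$, whp every closed walk of length $k$ winds around a single cycle. Then $\Tr Q^k=\sum_{\ell\mid k}\ell Y_\ell^{(n)}$, where $Y^{(n)}_\ell$ counts the present directed cycles of length $\ell$. For the same reason, only vertex-disjoint cycles contribute to the limits of the joint factorial moments of the $Y^{(n)}_\ell$. There are $(1+o(1))n^\ell(d^\ell-d)/\ell$ possible cycles of length $\ell$ which are not monochromatic. By \eqref{eq:marg}, the factorial moments converge to those of $(Y_\ell)$. Thus $(\Tr Q^k)_k\to(X_k)_k$.

Next, $\|Q\|\leqslant d$, and $\sum_cu_cu_c^\top-du_0u_0^\top$ tends to $0$ in trace norm. Hence $\Tr B_n^k=\Tr(Q-du_0u_0^\top)^k+o(1)$. Since $\|Qu_0-du_0\|\to0$, a word of length $k$ in $Q$ and $-du_0u_0^\top$ which contains the second letter $i\geqslant1$ times has trace $(-1)^id^k+o(1)$. Summing over words gives $\Tr B_n^k=\Tr Q^k-d^k+o(1)$. This proves (a).

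\subsection{A trace of logarithmic order}

We prove (b) by the method of moments. Fix $p\geqslant1$. Constants may depend on $p,d,M,\eta$, and $n$ is large enough that $pk\leqslant L$. We use freely that $(n/(n_c-O(\log n)))^{O(\log n)}\to1$.

\medskip\noindent\emph{Step 1: tangles.} Let $t=\lfloor\log n/(6\log(2d))\rfloor$, so that $(2d)^{3t}\leqslant\sqrt n$. A \emph{tangle} is a connected set of at most $t$ arcs with more arcs than vertices, where connectedness ignores orientations. A minimal tangle has no vertex of degree one and has exactly one more arc than vertices. There are $O(t^3)$ underlying graphs of this kind. By \eqref{eq:marg}, some tangle is present with probability $O(t^3(2d)^t/n)=o(1)$.

In a set of arcs containing no tangle, there are at most two directed walks with given endpoints and a given length at most $t/3$. Indeed, the union of three such walks would be a connected graph with at most one cycle. Directed walks do not backtrack, and such a graph has at most two non-backtracking walks with given endpoints and length.

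The trace $\Tr B_n^k$ is the sum, over closed walks of $k$ arcs, of the product of the factors $\xi_a-1/n_c$, where $c$ is the colour of $a$. Expand this product by marking each step as \emph{real}, with factor $\xi_a$, or \emph{virtual}, with factor $-1/n_c$. Let $W$ be the sum restricted to the marked walks whose real steps cover no tangle. Then whp $W=\Tr B_n^k$, and it suffices to find the asymptotics of $\E W^p$.

\medskip\noindent\emph{Step 2: chains.} Consider a $p$-tuple of marked walks. Let $\Gamma$ be the digraph of the arcs they use, with $v$ vertices and $v+\chi$ arcs. Let $m_a$ be the total number of steps along $a$. Every vertex has an incoming and an outgoing arc, so $\chi\geqslant0$ and $\Gamma$ splits into \emph{chains} of two kinds. There are at most $p$ components which are directed cycles. There are at most $3\chi$ directed paths whose inner vertices have degree two and whose ends, possibly equal, have degree at least three.

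The multiplicity $m_a$ is constant along each chain. We call an arc or a chain \emph{simple} if $m_a=1$, and \emph{multiple} otherwise. Let $h$ be the number of virtual steps along multiple arcs.

We apply \eqref{eq:marg} to the set $R$ of arcs carrying a real step. When $R$ is consistent, its monochromatic cycles are arc-disjoint. The indicator that there is none equals $\sum_{\mathcal C}(-1)^{\#\mathcal C}$, where $\mathcal C$ runs over the families of these cycles. We insert this identity and treat $\mathcal C$ as one more summation variable. The arcs of $\mathcal C$ form a union of monochromatic chains.

\medskip\noindent\emph{Step 3: cancellation.} Call an arc \emph{free} if it is simple, is not in $\mathcal C$, and lies either on a cycle component, or on a path chain of length greater than $t$ of which it is neither the first nor the last arc. Changing the mark of a free arc does not affect consistency, since both its ends have degree two. It does not affect the condition on tangles, since a minimal tangle in $\Gamma$ is a union of path chains of length at most $t$. Nor does it affect the inclusion of $\mathcal C$ in $R$. We can therefore sum over the marks of the free arcs with everything else fixed.

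Suppose that colour $c$ has $\phi$ free arcs, and $y$ other arcs in $R$. Let $Z$ be a Gamma variable with shape $n_c$ and scale one, so that $\E Z^{-i}=1/(n_c-1)_i$. The sum for this colour is
\[
\sum_{i=0}^\phi\binom\phi i\frac{(-1/n_c)^{\phi-i}}{(n_c-1)_{y+i}}=\E\big[Z^{-y-\phi}(1-Z/n_c)^\phi\big].
\]
Since $\E\exp(|Z-n_c|/\sqrt{n_c})$ is bounded, $\E|1-Z/n_c|^{2\phi}\leqslant(C\phi/\sqrt n)^{2\phi}$. As $y,\phi=O(\log n)$, the Cauchy--Schwarz inequality bounds the modulus of the sum by $2n^{-y-\phi}n^{-\phi/3}$.

Now collect the powers of $n$. Every simple arc gives $n^{-1}$. A multiple arc with $h_a$ virtual steps gives $n^{-1-h_a}$ if it lies in $R$, and $n^{-h_a}$ with $h_a\geqslant2$ otherwise. Both are at most $n^{-1-h_a/2}$. After summing over the free marks, each term is thus bounded by
\begin{equation}\label{eq:weight}
C\,n^{-v-\chi-h/2}\,n^{-\#\{\text{free arcs}\}/3}.
\end{equation}

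The \emph{shape} of a term consists of $\Gamma$, the $p$ walks, the arcs of $\mathcal C$ and the marks of the steps along multiple arcs, with colours and vertex labels forgotten. Fix a shape. There are at most $n^v$ labellings. The simple arcs of $\mathcal C$ are real and have at most $d^{3\chi+p}$ colourings in total. Every other arc has at most $d$ colours. At most $3\chi t$ simple arcs are neither free nor in $\mathcal C$, and each of them has two possible marks.

Distribute the normalization $d^{-pk/2}=\prod_ad^{-m_a/2}$ over the arcs. A multiple arc then gives $d^{1-m_a/2}$, a free arc gives $\sqrt d\,n^{-1/3}\leqslant d^{-1/2}$, a simple arc of $\mathcal C$ gives $d^{-1/2}$, and any other simple arc gives $2d\cdot d^{-1/2}$. By \eqref{eq:weight} and the choice of $t$, the contribution of the shape to $d^{-pk/2}\E W^p$ is bounded by
\begin{equation}\label{eq:shape}
C\,d^{3\chi}\,n^{-(\chi+h)/2}\prod_{a\in\Gamma}d^{-|m_a-2|/2}.
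\end{equation}

\medskip\noindent\emph{Step 4: the number of shapes.} We claim that there are at most $k^{C(1+\chi+h)}$ shapes with given $\chi$ and $h$. Since $\chi\leqslant pk$, a bound of this form holds for the number of choices of the following data:
\begin{itemize}
\item the ends and lengths of the chains, which determine $\Gamma$;
\item which chains are simple, which are in $\mathcal C$, and which are used by each walk;
\item for each simple chain, the walk and the time at which one chosen arc of it is traversed;
\item for each virtual step along a multiple arc, its walk, time and arc, and whether the same walk also has a real step along this arc;
\item the position of each walk at the $O(1)$ times which are multiples of $\lfloor t/3\rfloor$.
\end{itemize}
These data determine all steps except the real steps along multiple arcs. The missing steps form $O(1+\chi+h)$ segments with known endpoints and known lengths at most $t/3$. For each walk, the data also determine the set of multiple arcs covered by its real steps, and this set contains no tangle. By Step 1, each segment can be filled in at most two ways. The claim follows.

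\medskip\noindent\emph{Step 5: conclusion.} By \eqref{eq:shape} and Step 4, the shapes with $\chi+h\geqslant1$ contribute $o(1)$ in total. If $\chi=h=0$, then $\Gamma$ is a disjoint union of cycles, whose lengths are $1$ or $k$ because $k$ is prime. If some $m_a$ differs from $2$, the product in \eqref{eq:shape} is at most $d^{-(k-2)/2}$. These shapes also contribute $o(1)$.

In the remaining terms all steps are real, and the walks are grouped in pairs. The two walks of a pair are rotations of one another around a cycle of length $k$, and different pairs use disjoint cycles. There is no such term for odd $p$. For even $p$, we sum over $\mathcal C$ again and use \eqref{eq:marg}. These terms add up to
\[
(1+o(1))\,(p-1)!!\,k^{p/2}(d^k-d)^{p/2}.
\]
So the moments of $W/\sqrt{kd^k}$ converge to the Gaussian moments, which proves (b).\qed

\section{The skeleton: proof of Propositions \ref{prop:cacti} and \ref{prop:skel}}\label{sec:skel}

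\begin{proof}[Proof of Proposition \ref{prop:cacti}]
Cut a self-avoiding directed path or cycle of $T$ into maximal runs inside the $j$ defining cycles. This gives a non-backtracking walk in the incidence tree, unless we started from a defining cycle. Hence $T$ has no other self-avoiding directed cycle, and there is exactly one self-avoiding directed path between two given vertices. The expansion of the determinant becomes
\begin{equation}\label{eq:sT}
s_T(z)=\sum_{\mathcal I}\prod_{\gamma\in\mathcal I}(-z^{|\gamma|}),
\end{equation}
where $\mathcal I$ runs over the families of disjoint defining cycles. By Cramer's rule, $s_T(z)(1-zS_T)^{-1}_{uv}$ is a power of $z$ times the same sum restricted to the families that avoid the path from $u$ to $v$. Both functions are bounded by $2^j$ on the closed unit disk, and $s_T(0)=1$.

Let $g$ be a polynomial with $g(0)=1$ and $|g|\leqslant2^j$ on the unit disk. By Jensen's formula, it has at most $3j$ zeros in $|z|\leqslant3/4$ and at most $6j$ in $|z|<7/8$. Write $g=bg_0$, where $b$ is the Blaschke product of the disk $|z|<7/8$ with the latter zeros. There, $\log(2^j/|g_0|)$ is harmonic and nonnegative, and it is at most $j\log2$ at the origin. Harnack's inequality gives $|g_0(z)|\geqslant2^{-12j}$ for $|z|\leqslant3/4$. For $\eps<1$, we conclude that
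\begin{equation}\label{eq:min}
|g(z)|\geqslant(\eps/8)^{6j}\quad\text{if $|z|\leqslant3/4$ and $z$ is at distance at least $\eps$ from the zeros of $g$.}
\end{equation}
Since $d^{-1/2}<3/4$, this proves (a).

For (b), let $g$ be the sum \eqref{eq:sT} restricted to the cycles of length at most $\ell_0$. It is the product of the $s_{T'}$ over the cacti $T'$ formed by these cycles. If $z\in\D_d$ is a zero of $s_T$, then $|g(z)|\leqslant2^j(3/4)^{\ell_0}$. For large $\ell_0$, \eqref{eq:min} shows that $z$ is within $\eps/d^2$ of a zero of $g$. Both zeros have modulus at least $1/d$, so their inverses are within $\eps$.

We prove (c) by induction, starting from $\Sigma_0=\emptyset$. Let $K\subset\U\setminus\Sigma_{j-1}$ be compact, and take $\eps$ smaller than its distance to the closed set $\Sigma_{j-1}\cup(\C\setminus\U)$. If $T$ has an eigenvalue in $K$, the cactus $T'$ given by (b) must have $j$ cycles. So all cycles of $T$ have length at most $\ell_0$, which leaves finitely many cacti. In particular, the accumulation points of $\Sigma_j$ in $\U$ belong to $\Sigma_{j-1}$, and $\Sigma_j$ is closed in $\U$.
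\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:skel}]
Given the cycle types, we construct each $\sigma_c$ by labelling a fixed collection of cycles with an independent uniform bijection onto $[n]$. Call \emph{sites} the $e_n$ positions on the short cycles. Two short cycles meet when two of their sites receive the same label. Given the labels of any other sites, a site receives a prescribed label with probability at most $1/(n-e_n)\leqslant2/n$.

A cycle of the incidence graph of the skeleton passes through $i\geqslant2$ distinct short cycles. It selects an ordered pair of distinct sites on each of them, which can be done in at most $(Le_n)^i$ ways. It requires $i$ disjoint pairs of sites to have equal labels. Such a cycle thus exists with probability at most $\sum_{i\geqslant2}(2\beta_n)^i\leqslant8\beta_n^2$.

Suppose that the component of a given short cycle contains at least $j$ short cycles. Then there is a plane tree on $j$ distinct short cycles, rooted at the given one, in which each child meets its parent. There are at most $4^{j-1}$ plane trees. For each child we choose one of its sites and one site of its parent, in at most $e_nL$ ways. Reveal the cycles from the root outwards, starting each child with its chosen site. The required equalities have probability at most $(2/n)^{j-1}$. The event therefore has probability at most $(8\beta_n)^{j-1}$, and we sum this bound over the $e_n$ arcs.
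\end{proof}

\section{Ewens measures and prescribed cycle types}

Fix disjoint cycles on $a$ points of $[n]$, with $i_\ell$ of length $\ell$ and $i$ in total. The probability that they are all cycles of $\sigma$ is
\begin{equation}\label{eq:cycles}
\frac{\theta^i}{(\theta+n-1)_a}\qquad\text{or}\qquad\frac1{(n)_a}\prod_\ell\ell^{i_\ell}\,(C_\ell(\sigma))_{i_\ell},
\end{equation}
according as $\sigma$ has the Ewens law or is uniform in a conjugacy class. Moreover, a connected union of $i$ monochromatic cycles with $a$ arcs has at most $a-i+1$ vertices, with equality for a cactus. Indeed, its incidence graph is connected and has $a$ edges. We write $N_T$ for the number of copies of a cactus $T$ in the coloured digraph of $A_n$. For fixed $T$ and large $n$, these copies lie in the skeleton.

\begin{proof}[Proof of Theorem \ref{th:count}]
By \eqref{eq:cycles}, $\E[\ell C_\ell(\sigma_c)]\leqslant\theta n/(n-\ell)$, so $\E e_n\leqslant2d\theta L$ for large $n$. Hence (H2) holds with exponent $\eta/2$. By Theorem \ref{th:out}(a) and \eqref{eq:bounded}, whp $\mathcal N_n$ is the sum of $\nu_T$ over the components $T$ of the skeleton, which are cacti with a bounded number of cycles. This settles the case $O\cap\Sigma=\emptyset$. Otherwise $\overline O$ avoids $\Sigma_{j-1}$, and the finiteness claim is Proposition \ref{prop:cacti}(c).

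Components with fewer than $j$ cycles contribute nothing. By Proposition \ref{prop:skel}, the number of components with more than $j$ cycles is, in probability,
\[
O\big(\theta L(\theta L^2/n)^j\big)=O\big(\mu_j\,\theta L^{2j+1}/n\big)=o(\mu_j).
\]
Each of them has a bounded number of eigenvalues in $O$, by Proposition \ref{prop:cacti}(a), and contains a bounded number of cacti. Therefore, in probability,
\[
\mathcal N_n=\sum_{j(T)=j}\nu_TN_T+o(\mu_j).
\]

A joint factorial moment of the $N_T$ is the expected number of tuples of distinct copies of given cacti $T_1,\dots,T_q$ with $j$ cycles. By \eqref{eq:cycles}, vertex-disjoint copies contribute
\[
(1+o(1))\prod_{i=1}^q\frac{\mu_j}{|\Aut T_i|}.
\]
In any other configuration, the union has $b<q$ components. Their numbers of cycles $j_1,\dots,j_b$ are at least $j$, and one of them exceeds $j$. The contribution is $O(\mu_{j_1}\cdots\mu_{j_b})=O(\mu_j^b\,\theta/n)$. The method of moments gives (a), and Chebyshev's inequality gives (b).
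\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stair}]
Consider the window $O=\{x<|\lambda|<d+1\}$. A cactus with $i$ cycles has row sums at most $i$, hence spectral radius at most $i$. A single vertex with $j\leqslant d$ loops of distinct colours has eigenvalue $j$. So $j=\lfloor x\rfloor+1$ is the least index for which $O$ meets $\Sigma_j$, and $0<\kappa(x)<\infty$ by Proposition \ref{prop:cacti}(c).

Passing to subsequences, we may assume that $\mu_j$ converges in $[0,\infty]$ and that $\theta$ stays on one side of $n^{1-1/(2d)}$. If $\theta\leqslant n^{1-1/(2d)}$, then \eqref{eq:law} follows from Theorem \ref{th:count}, and the lower bound follows from Theorem \ref{th:out}(b).

If $\theta>n^{1-1/(2d)}$, then $\mu_j\to\infty$. By \eqref{eq:cycles}, the number of common fixed points of the $\sigma_c$ has mean $n(\theta/(\theta+n-1))^d\to\infty$, and its second factorial moment is asymptotic to the square of the mean. So whp there is a common fixed point. The digraph is then disconnected and $|\lambda_2|=d$, which gives both claims in this case too. The last two assertions of the theorem are read off from \eqref{eq:law}.
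\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
Hypothesis (H2) holds. Define $w_n(H)$ by the same formula for any connected union $H$ of monochromatic cycles. By \eqref{eq:cycles}, the expected number of copies of a fixed $H$ is $O(w_n(H))$.

Assume that $w_n(T)\to0$ whenever $\rho(T)>\sqrt d$, and let $\eps>0$. On the event in \eqref{eq:bounded}, if $\rho(S_n)>\sqrt d+\eps$, then Proposition \ref{prop:cacti}(b) shows that the skeleton contains a cactus $T'$ with $\rho(T')>\sqrt d$ from a fixed finite list. This has vanishing probability, and Theorem \ref{th:out}(b) gives $|\lambda_2|\to\sqrt d$.

Conversely, suppose that $\rho(T)>\sqrt d$ and that $w_n(T)$ is bounded away from zero along a subsequence. If $T$ has two cycles of the same length $\ell$ and colour $c$, then $C_\ell(\sigma_c)^2\geqslant nw_n(T)\to\infty$. So the falling factorials in \eqref{eq:cycles} are asymptotic to powers, and $\E N_T$ is of exact order $w_n(T)$. The union $H$ of two copies of $T$ which meet satisfies $w_n(H)\leqslant w_n(T)$. Hence $\E N_T^2=O(w_n(T)+w_n(T)^2)$, and $\prob[N_T>0]$ is bounded away from zero along the subsequence. On this event $\rho(S_n)\geqslant\rho(T)$, by monotonicity of the spectral radius of nonnegative matrices. By Theorem \ref{th:out}(b), $|\lambda_2|$ does not converge to $\sqrt d$.
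\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:few}]
Hypothesis (H1) holds. Given the cycle types, two short cycles meet with probability at most $e_n^2/n$. So whp $s_n(z)=\prod_c\prod_{\ell\leqslant L}(1-z^\ell)^{C_\ell(\sigma_c)}$. This polynomial has its zeros on the unit circle, and on $\D_d$ it equals $(1+O(nd^{-L/2}))\prod_c\det(1-zP_c)$. The first claim follows from Theorem \ref{th:fact}.

The generalized Ewens measure gives $\sigma$ the mass $\prod_\ell\vartheta_\ell^{C_\ell(\sigma)}/(n!h_n)$. One has $\E[\ell C_\ell]=\vartheta_\ell h_{n-\ell}/h_n$ and $\vartheta_\ell\leqslant\ell h_\ell$. In the logarithmic class, $h_n$ is asymptotic to a positive constant times $n^{\gamma-1}r_0^{-n}$ \cite[Lemma 2.13]{NZ}. Therefore $\E e_n=O(L^{\gamma+1})$, and the first claim applies. By \cite[Theorem 2.2]{Fra}, each $\det(1-zP_c)$ converges in law to $\prod_\ell(1-z^\ell)^{Y_{\ell,c}}$, where the $Y_{\ell,c}$ are independent Poisson variables with means $\vartheta_\ell r_0^\ell/\ell$. These determinants are $\mathcal F_n$-measurable. By Theorem \ref{th:fact}(a), they converge jointly with $f_n$, and their limits are independent of $F$. Multiplying the limits replaces $Y_\ell$ by $Y_\ell+\sum_cY_{\ell,c}$ in \eqref{eq:F}.
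\end{proof}

\end{document}
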